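\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear, round]{natbib}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\av}{\mathcal{A}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\fS}{\hat f^{\mathrm{S}}}
\newcommand{\fC}{\hat f^{\mathrm{C}}}
\newcommand{\fM}{\hat f^{\mathrm{MVUE}}}
\newcommand{\UC}{U^{\mathrm{C}}}
\newcommand{\DC}{\Delta^{\mathrm{C}}}
\newcommand{\grad}{\widehat{\nabla_\theta f}}

\title[The variance bound for the cycling estimator]{A short proof of the
variance bound for the cycling estimator of a smooth function of an
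expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The cycling estimator of Chopin, Crucinio and Singh estimates $f(m)$ without
bias from independent samples with mean $m$, by cutting the Taylor series of
$f$ at a geometric time with parameter $p$. Their main result is an explicit
bound, of order $p\log(1/p)$, on its expected conditional variance. We give an
elementary proof of this bound, with the stated constant, which computes no
covariance between the estimated terms of the series. A summation by parts
writes the error as a sum of increments, and each increment is the circular
average of a sum of orthogonal variables. The argument controls the total
variance at once. It also applies to the minimum variance estimator and to
estimators of gradients.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}

Let $X_1,X_2,\ldots$ be independent and identically distributed (IID), with
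mean $m$ and variance $\sigma^2$. Suppose that the quantity to be estimated is
given by a Taylor series around some $x_0\neq0$,
\begin{equation}\label{eq:taylor}
  f(m)=\sum_{k=0}^\infty\gamma_k\mu^k,\qquad
  \mu:=\frac{m}{x_0}-1,\qquad
  \gamma_k:=\frac{f^{(k)}(x_0)}{k!}\,x_0^k .
\end{equation}
A sum estimator draws an integer $R$, independently of the sample, and returns
\begin{equation}\label{eq:sumest}
  \hat f:=\sum_{k=0}^R\frac{\gamma_kU_{R,k}}{\pr(R\geq k)},
\end{equation}
where $U_{r,0}=1$ and $U_{r,k}$ is a function of $X_1,\ldots,X_r$ with mean
$\mu^k$. Write $Y_i:=X_i/x_0-1$. The \emph{simple} estimator $\fS$ uses
$U^{\mathrm S}_{r,k}:=Y_1\cdots Y_k$. The \emph{cycling} estimator $\fC$ of
\citet{ccs} uses the average of this product over the circular shifts of
$(Y_1,\ldots,Y_r)$,
\begin{equation}\label{eq:cycling}
  \UC_{r,k}:=\frac1r\sum_{i=1}^rY_{i}Y_{i+1}\cdots Y_{i+k-1},
  \qquad 1\leq k\leq r,
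\end{equation}
where the indices in \eqref{eq:cycling} are read modulo $r$.

\subsection{Motivation and contributions}

The central result of \citet{ccs} is their Proposition~9 (we follow the
numbering of the arXiv version). It bounds $\E[\var(\fC|R)]$ for geometric $R$.
Combined with a separate bound on $\var[\E[\fC|R]]$, it shows that the variance
of $\fC$ is $\OO((\log\E[R])/\E[R])$, whereas that of $\fS$ need not tend to
zero.

Their proof expands the conditional variance into a double series of
covariances. It evaluates $\E[\UC_{r,k}\UC_{r,l}]$ by counting the overlaps of
two arcs on a circle, in three regimes of $(r,k,l)$. It then bounds the three
expressions, averages over $R$, and sums the double series. The term
$\var[\E[\fC|R]]$ requires a second double series, and unbiasedness a separate
integrability lemma.

We replace these steps with a summation by parts and one lemma
(Lemma~\ref{lem:increment}), whose proof combines Jensen's inequality with
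Pythagoras' theorem. What is left to sum is a single geometric series. No
overlaps are counted, and the variance is never split into two parts. As a
result, the bound that \citet{ccs} state for $\E[\var(\fC|R)]$ is obtained for
the whole of $\var[\fC]$ (Proposition~\ref{prop:cycling}).

The same identity gives the variance of the simple estimator exactly. The same
lemma covers the minimum variance estimator, whose analysis \citet{ccs} leave
for later work, and their cycling estimator of gradients.
Section~\ref{sec:properties} states the results and
Section~\ref{sec:conclusion} comments on the method.
Appendix~\ref{app:main} contains the complete proof of the main bound, and
Appendix~\ref{app:other} proves the remaining statements.

\subsection{Related work}

Sum estimators are studied by \citet{mcleish} and \citet{rhee}, who also give
formulas for their variance; see \citet{lyne} for statistical applications and
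\citet{blanchet} for their use with Taylor series. Averaging the products over
rearrangements of the sample appears in \citet{ganguly}, for a Taylor
polynomial of fixed degree, with an analysis based on pairwise covariances. It
also appears in \citet[Section~4.1]{kettunen}, who use U-statistics for
$f=\exp$ and mention the average over rotations as an alternative. We know of
no proof of the bound for $\fC$ other than the one in \citet{ccs}, with which
ours shares the logarithmic series \eqref{eq:lambda}.

Our tools are classical. Summation by parts against the tails of a series is
Horner's scheme, and it underlies the Beveridge--Nelson decomposition used by
\citet{phillips}. Exploiting orthogonality at each fixed lag and the triangle
inequality across lags is the idea behind the criterion of \citet{hannan} for
stationary sequences. That symmetrisation reduces variance goes back to
\citet{halmos}. Finally, \citet[Section~5]{hoeffding} bounds a U-statistic by
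writing it as the symmetrisation of an average over disjoint blocks.
Lemma~\ref{lem:increment} adapts this last device, with overlapping martingale
differences in the role of the disjoint blocks.

\subsection{Notations and standing assumptions}

We write $\|Z\|:=\E[Z^2]^{1/2}$, and $Z\in\Ltwo$ when this norm is finite.
Empty products and zeroth powers equal one, and $U_{r,k}:=0$ for $k>r$. Let
\[
  \beta_0:=|\mu|,\qquad s^2:=\var[Y_1]=\frac{\sigma^2}{x_0^2},\qquad
  \beta^2:=\E[Y_1^2]=s^2+\beta_0^2 .
\]

\begin{assumption}\label{ass}
The expansion \eqref{eq:taylor} holds, $|\gamma_k|\leq c$ for all $k$, and
$\beta<1$. The variable $R$ is independent of the sample, and
$\pr(R=r)=p(1-p)^r$ for $r\geq0$, where $0<p<1-\beta^2$.
\end{assumption}

These are the hypotheses of \citet[Proposition~9]{ccs}, less their condition
that $|\gamma_k|$ decays more slowly than any geometric sequence, which we do
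not need. Throughout, $q:=1-p$, so that $\beta^2<q$, and
$w_k:=\ind{R\geq k}/q^k$. We also set
\begin{equation}\label{eq:lambda}
  \lambda:=\sum_{n=1}^\infty\frac{pq^{n-1}}{n}=\frac{p\log(1/p)}{q}.
\end{equation}
The first term of this series shows that $\lambda\geq p$.

\section{Variance of Taylor-based sum estimators}\label{sec:properties}

\subsection{Error of the general sum estimator}

Define the tails of the Taylor series and the increments of the estimator by
\[
  g_k:=\sum_{j=0}^\infty\gamma_{k+j}\mu^j\quad(k\geq0),\qquad
  \Delta_k:=w_kU_{R,k}-\mu w_{k-1}U_{R,k-1}\quad(k\geq1).
\]
Under Assumption~\ref{ass}, every estimator of $f(m)$ in this paper satisfies
\begin{equation}\label{eq:parts}
  \hat f-f(m)=\sum_{k=1}^\infty g_k\Delta_k,\qquad
  |g_k|\leq\frac{c}{1-\beta_0},\qquad \E[\Delta_k]=0 .
\end{equation}
We check this in Appendix~\ref{app:parts}. The $g_k$ are deterministic and do
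not depend on $p$, so both the sampling noise and the truncation noise are
carried by the $\Delta_k$.

\subsection{Simple estimator}

For $\fS$, the terms of \eqref{eq:parts} are orthogonal, which gives an exact
formula.

\begin{proposition}\label{prop:simple}
Under Assumption~\ref{ass}, $\fS$ is unbiased, belongs to $\Ltwo$, and
\begin{equation}\label{eq:simple}
  \var[\fS]=\sum_{k=1}^\infty g_k^2\,\frac{\beta^{2k-2}}{q^k}
  \left(s^2+p\beta_0^2\right).
\end{equation}
\end{proposition}
Appendix~\ref{app:simple} contains the proof.

As $p\to0$, this variance decreases to $s^2\sum_{k\geq1}g_k^2\beta^{2k-2}$. The
limit is positive unless $\sigma=0$ or $\gamma_k=0$ for all $k\geq1$. The
failure to converge that \citet[Example~8]{ccs} exhibit for $f(x)=1/x$ thus
occurs for every non-constant series.

\subsection{Cycling estimator}

Let $\DC_k$ denote the increments of $\fC$. The following lemma contains all
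that we need to know about cycling. In comparison with \eqref{eq:simple}, the
input variance $s^2$ is multiplied by $\lambda$.

\begin{lemma}\label{lem:increment}
For all $k\geq1$,
\[
  \|\DC_k\|^2\leq\frac{\beta^{2k-2}}{q^k}\left(\lambda s^2+p\beta_0^2\right)
  \leq\lambda\left(\frac{\beta^2}{q}\right)^k .
\]
\end{lemma}
We prove it in Appendix~\ref{app:increment}. The triangle inequality in
\eqref{eq:parts} then yields the main result.

\begin{proposition}\label{prop:cycling}
Under Assumption~\ref{ass}, $\fC$ is unbiased, belongs to $\Ltwo$, and
\begin{equation}\label{eq:main}
  \var[\fC]\leq\frac{4c^2p\log(1/p)}{(1-p-\beta^2)^2}\times
  \frac{\beta^2}{(1-\beta_0)^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:ccs}
  \E\left[\var(\fC|R)\right]\leq\var[\fC]\leq
  \frac{4c^2p\log(1/p)}{(1-p-\beta^2)^2}
  \left[\beta^2+2\frac{\beta_0(1-p)}{(1-\beta_0)^2}\right].
\end{equation}
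\end{proposition}
Appendix~\ref{app:cycling} contains the proof.

The inequality between the outer terms of \eqref{eq:ccs} is the one stated in
\citet[Proposition~9]{ccs}. Since $\E[R]=1/p-1$, the total variance is
$\OO((\log\E[R])/\E[R])$ as $p\to0$. By Chebyshev's inequality, $\fC$ then
tends to $f(m)$ in probability, which is their Corollary~10.

\subsection{Minimum variance unbiased estimator}

Let $\fM$ be the sum estimator built from the U-statistics
\[
  U^{\mathrm{MVUE}}_{r,k}:=\binom rk^{-1}
  \sum_{1\leq i_1<\cdots<i_k\leq r}Y_{i_1}\cdots Y_{i_k}.
\]
Our argument never looks at pairs of terms in an average, so the large number
of terms here is harmless.

\begin{corollary}\label{cor:mvue}
Proposition~\ref{prop:cycling} holds with $\fM$ in place of $\fC$.
\end{corollary}
The one change needed in the proof is given in Appendix~\ref{app:mvue}.

\subsection{Estimators of gradients}

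Now let $m=m(\theta)$, and consider one coordinate of the gradient. Let
$(X_i,G_i)$ be IID pairs, independent of $R$, with
$\E[G_i]=\nu:=\nabla_\theta m(\theta)$. As in \citet{ccs}, the target is the
differentiated series, and it is estimated term by term:
\[
  \nabla_\theta f(m(\theta))=\nu\sum_{k=0}^\infty\gamma'_k\mu^k,\qquad
  \grad:=\sum_{k=1}^R\gamma'_{k-1}w_kW_{R,k},\qquad
  \gamma'_k:=\frac{(k+1)\gamma_{k+1}}{x_0}.
\]
The simple version $\grad^{\mathrm S}$ takes $W_{r,k}=Y_1\cdots Y_{k-1}G_k$.
The cycling version $\grad^{\mathrm C}$ averages this product over the circular
shifts of the $r$ pairs. We recover \citet[Proposition~11]{ccs} in the
following form.

\begin{proposition}\label{prop:gradient}
Let Assumption~\ref{ass} hold at $m=m(\theta)$, and let $G_1\in\Ltwo$. Both
gradient estimators are unbiased and belong to $\Ltwo$. Moreover, as $p\to0$,
\begin{enumerate}
\item $\var[\E[\grad|R]]=\OO(p)$ for both estimators;
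\item $\E[\var(\grad^{\mathrm S}|R)]$ has a finite limit, which may be
  positive;
\item $\E[\var(\grad^{\mathrm C}|R)]\leq\var[\grad^{\mathrm C}]
  =\OO(p\log(1/p))$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:gradient} contains the proof and the value of the limit.

\section{Conclusion}\label{sec:conclusion}

The covariances of the cycling variables are complicated because the products
in \eqref{eq:cycling} overlap and wrap around the circle. Summation by parts
deals with the overlaps: it centres the last factor of each product, and
products that end at different points of a line then become orthogonal.
Jensen's inequality deals with the wrapping: it lets us keep only the $R-k+1$
products of length $k$ that do not wrap around. The rate is the mean reciprocal
of this number given $R\geq k$, which equals $\lambda$ for every $k$ because
the geometric law has no memory.

Like the original bound, \eqref{eq:main} is of most use when $p$ is small. It
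has a double pole at $p=1-\beta^2$. Near that point it is better to use
\eqref{eq:simple} together with $\var[\fC]\leq\var[\fS]$, which follows from
\eqref{eq:jensen} below.

\begin{thebibliography}{99}

\bibitem[Blanchet et~al.(2015)]{blanchet}
Blanchet, J.~H., Chen, N., and Glynn, P.~W. (2015).
Unbiased Monte Carlo computation of smooth functions of expectations via Taylor
expansions. In \emph{Proceedings of the 2015 Winter Simulation Conference},
pages 360--367.

\bibitem[Chopin et~al.(2025)]{ccs}
Chopin, N., Crucinio, F.~R., and Singh, S.~S. (2025).
Towards a turnkey approach for unbiased Monte Carlo estimation of smooth
functions of expectations. \emph{Biometrika}, 112(3):asaf030. arXiv:2403.20313.

\bibitem[Ganguly(2015)]{ganguly}
Ganguly, S. (2015).
Taylor polynomial estimator for estimating frequency moments. arXiv:1506.01442.

\bibitem[Halmos(1946)]{halmos}
Halmos, P.~R. (1946).
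The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43.

\bibitem[Hannan(1979)]{hannan}
Hannan, E.~J. (1979).
The central limit theorem for time series regression.
\emph{Stochastic Process. Appl.}, 9:281--289.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30.

\bibitem[Kettunen et~al.(2021)]{kettunen}
Kettunen, M., d'Eon, E., Pantaleoni, J., and Nov\'ak, J. (2021).
An unbiased ray-marching transmittance estimator. arXiv:2102.10294.

\bibitem[Lyne et~al.(2015)]{lyne}
Lyne, A.-M., Girolami, M., Atchad\'e, Y., Strathmann, H., and Simpson, D.
(2015). On Russian roulette estimates for Bayesian inference with
doubly-intractable likelihoods. \emph{Statist. Sci.}, 30:443--467.

\bibitem[McLeish(2011)]{mcleish}
McLeish, D. (2011).
A general method for debiasing a Monte Carlo estimator.
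\emph{Monte Carlo Methods Appl.}, 17:301--315.

\bibitem[Phillips and Solo(1992)]{phillips}
Phillips, P.~C.~B. and Solo, V. (1992).
Asymptotics for linear processes. \emph{Ann. Statist.}, 20:971--1001.

\bibitem[Rhee and Glynn(2015)]{rhee}
Rhee, C.-H. and Glynn, P.~W. (2015).
Unbiased estimation with square root convergence for SDE models.
\emph{Oper. Res.}, 63:1026--1043.

\end{thebibliography}

\appendix

\section{Proof of the main bound}\label{app:main}

\subsection{Verification of \eqref{eq:parts}}\label{app:parts}

Let $T_k:=w_kU_{R,k}$, so that $T_0=1$ and $T_k=0$ for $k>R$. Since
$\gamma_k=g_k-\mu g_{k+1}$ and $g_0=f(m)$,
\[
  \hat f=\sum_{k\geq0}(g_k-\mu g_{k+1})T_k
  =f(m)+\sum_{k\geq1}g_k(T_k-\mu T_{k-1}),
\]
where each sum has finitely many non-zero terms. Also
$|g_k|\leq c\sum_{j\geq0}\beta_0^j=c/(1-\beta_0)$. Finally, $\E[w_k]=1$, and
for $r\geq k$ the variable $U_{r,k}$ is an average of products of $k$ distinct
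$Y_i$. Hence $\E[|T_k|]\leq\beta^k$ and $\E[T_k]=\mu^k$, so that
$\E[\Delta_k]=0$. \qed

\subsection{Proof of Lemma~\ref{lem:increment}}\label{app:increment}

If $H$ is a function of $R$ and $(Y_1,\ldots,Y_R)$, let $\av H$ be its average
over the circular shifts of $(Y_1,\ldots,Y_R)$, with $\av H=H$ when $R=0$.
Given $R$, each shift preserves the law of the sample, so Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
  \|\av H\|\leq\|H\| .
\end{equation}

Fix $k\geq1$. Let $P:=Y_1\cdots Y_{k-1}$ and
$D_i:=Y_{i-k+1}\cdots Y_{i-1}(Y_i-\mu)$ for $i\geq k$, and take
\[
  H:=\frac{w_k}{R-k+1}\sum_{i=k}^RD_i+\mu(w_k-w_{k-1})P,
\]
where the first term is zero if $R<k$. The second term vanishes if $R<k-1$, so
$H$ involves only $R$ and $Y_1,\ldots,Y_R$. The map $\av$ sends any product of
$j$ consecutive variables among these to $\UC_{R,j}$. Therefore
\[
  \av H=w_k\left(\UC_{R,k}-\mu\UC_{R,k-1}\right)
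  +\mu(w_k-w_{k-1})\UC_{R,k-1}=\DC_k .
\]

Because $\E[D_i|Y_1,\ldots,Y_{i-1}]=0$, the variables $P,D_k,D_{k+1},\ldots$
are orthogonal. They are independent of $R$, with $\|P\|^2=\beta^{2k-2}$ and
$\|D_i\|^2=s^2\beta^{2k-2}$. Moreover, $\E[w_k^2]=q^{-k}$ and
$\E[w_kw_{k-1}]=\E[w_{k-1}^2]=q^{1-k}$, so $\|w_k-w_{k-1}\|^2=pq^{-k}$.
Applying Pythagoras' theorem given $R$, and then \eqref{eq:lambda}, we get
\[
  \|H\|^2=\beta^{2k-2}\left(s^2\sum_{r=k}^\infty\frac{pq^r}{q^{2k}(r-k+1)}
  +\beta_0^2\,\frac{p}{q^k}\right)
  =\frac{\beta^{2k-2}}{q^k}\left(\lambda s^2+p\beta_0^2\right).
\]
The first inequality of the lemma is now \eqref{eq:jensen}. The second follows
from $p\leq\lambda$ and $s^2+\beta_0^2=\beta^2$. \qed

\subsection{Proof of Proposition~\ref{prop:cycling}}\label{app:cycling}

By Lemma~\ref{lem:increment}, and since $\beta<\sqrt q$,
\[
  \sum_{k\geq1}\|g_k\DC_k\|
  \leq\frac{c\sqrt\lambda}{1-\beta_0}
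  \sum_{k\geq1}\left(\frac{\beta}{\sqrt q}\right)^k
  =\frac{c\sqrt\lambda}{1-\beta_0}\times\frac{\beta(\sqrt q+\beta)}{q-\beta^2}
  \leq\frac{2c\beta\sqrt{q\lambda}}{(1-\beta_0)(q-\beta^2)} .
\]
The series of centred variables in \eqref{eq:parts} thus converges in $\Ltwo$
as well as pointwise. Its sum $\fC-f(m)$ is therefore centred, with norm at
most the right-hand side above. As $q\lambda=p\log(1/p)$, squaring gives
\eqref{eq:main}.

The first inequality in \eqref{eq:ccs} is the law of total variance. The second
follows from \eqref{eq:main}, because $1\leq(1-\beta_0)^2+2\beta_0$ and
$\beta^2<q$ give $\beta^2\leq\beta^2(1-\beta_0)^2+2\beta_0q$. \qed

\section{Remaining proofs of Section~\ref{sec:properties}}\label{app:other}

\subsection{Proof of Proposition~\ref{prop:simple}}\label{app:simple}

Let $\mathcal F_k$ be generated by $w_1,\ldots,w_k$ and the first $k$ inputs,
so that $\E[w_k|\mathcal F_{k-1}]=w_{k-1}$. For each $k$, let $V_k\in\Ltwo$ be
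a function of the $k$-th input alone, and set
\[
  M_k:=Y_1\cdots Y_{k-1}\left(w_kV_k-w_{k-1}\E[V_k]\right).
\]
Then $M_k$ is $\mathcal F_k$-measurable and $\E[M_k|\mathcal F_{k-1}]=0$, so
the $M_k$ are centred and orthogonal. The moments of $w_k$ listed in
Appendix~\ref{app:increment} give
\begin{equation}\label{eq:mart}
  \|M_k\|^2=\beta^{2k-2}\left(\frac{\E[V_k^2]}{q^k}
  -\frac{\E[V_k]^2}{q^{k-1}}\right)
  =\frac{\beta^{2k-2}}{q^k}\left(\var[V_k]+p\,\E[V_k]^2\right).
\end{equation}
For the simple estimator, the $k$-th term of \eqref{eq:parts} is $M_k$ with
$V_k=g_kY_k$. The quantities \eqref{eq:mart} are then summable, since $g_k$ is
bounded and $\beta^2<q$. Hence the series converges in $\Ltwo$, and its sum is
centred with variance \eqref{eq:simple}. \qed

\subsection{Proof of Corollary~\ref{cor:mvue}}\label{app:mvue}

In Appendix~\ref{app:increment}, let $\av$ average over all permutations of
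$(Y_1,\ldots,Y_R)$. Inequality \eqref{eq:jensen} still holds, and $\av$ now
sends a product of $j$ distinct variables to $U^{\mathrm{MVUE}}_{R,j}$. The
rest of Appendix~\ref{app:main} is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:gradient}}\label{app:gradient}

Let $g'_k:=\sum_{j\geq0}\gamma'_{k+j}\mu^j$ and
$\Delta'_k:=w_kW_{R,k}-\nu T_{k-1}$, where $W_{r,k}:=0$ for $k>r$. Both
$\gamma'_k$ and $g'_k$ are $\OO(k)$ as $k\to\infty$, and neither depends on
$p$. We have
$\grad=\sum_{k\geq1}\gamma'_{k-1}\Delta'_k+\nu\sum_{k\geq0}\gamma'_kT_k$.
Summing the last series by parts, as in Appendix~\ref{app:parts}, gives
\begin{equation}\label{eq:gradparts}
  \grad-\nabla_\theta f(m(\theta))
  =\sum_{k\geq1}\left(\gamma'_{k-1}\Delta'_k+\nu g'_k\Delta_k\right).
\end{equation}
All the terms are centred, so unbiasedness will follow from convergence in
$\Ltwo$.

For the cycling version, repeat Appendix~\ref{app:increment} with $\av$
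shifting the pairs $(Y_i,G_i)$. Replace the last factor $Y_i-\mu$ of $D_i$ with
$G_i-\nu$, and the coefficient $\mu$ in $H$ with $\nu$. Then $\av H=\Delta'_k$,
and $D_i$ is centred given the first $i-1$ pairs, whence
\[
  \|\Delta'_k\|^2\leq\frac{\beta^{2k-2}}{q^k}
  \left(\lambda\var[G_1]+p\nu^2\right)
  \leq\lambda\,\frac{\beta^{2k-2}}{q^k}\,\E[G_1^2].
\]
By this bound and Lemma~\ref{lem:increment}, the norms of the terms of
\eqref{eq:gradparts} add up to at most
$C\sqrt\lambda\sum_{k\geq1}k\beta^{k-1}q^{-k/2}
=C\sqrt{q\lambda}/(\sqrt q-\beta)^2$, where $C$ does not depend on $p$. This
proves convergence in $\Ltwo$ and statement~(3).

For the simple version, the $k$-th term of \eqref{eq:gradparts} is the variable
$M_k$ of Appendix~\ref{app:simple}, with the pairs as inputs and
$V_k=\gamma'_{k-1}G_k+\nu g'_kY_k$. Since $\E[V_k^2]=\OO(k^2)$, the series
converges in $\Ltwo$ by \eqref{eq:mart}, and
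\[
  \var[\grad^{\mathrm S}]=\sum_{k\geq1}\frac{\beta^{2k-2}}{q^k}
  \left(\var[V_k]+p\,\E[V_k]^2\right).
\]
For either version, $\E[\grad|R]$ is the simple estimator computed from the
constant inputs $(X_i,G_i)=(m,\nu)$. For these inputs $\var[V_k]=0$, so the
last display gives statement~(1). By (1), the law of total variance and
dominated convergence,
\[
  \lim_{p\to0}\E\left[\var(\grad^{\mathrm S}|R)\right]
  =\sum_{k\geq1}\beta^{2k-2}\var[V_k]<\infty .
\]
The first term is positive if, for instance, $\gamma_1\neq0$ and $G_1$ is
non-constant and independent of $X_1$. This proves statement~(2). \qed

\end{document}
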